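# Truthful Communication for Federated Bandits: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Li, Ren, Xu and Wang (2024) proposed Truth-FedBan, a federated bandit protocol in which a server buys data from clients with private costs. Their main incentive theorem states that the mechanism is truthful and individually rational. We show that the theorem is false as printed: on a four-client instance, a selected client loses its place by lowering its price. We then change two lines of the selection rule and prove the full conclusion, for all parameters, by one induction and one price comparison. The same proof covers a simpler rule with no budget search, whose social cost is within a factor $1+\epsilon$ of optimal. Each round of this rule removes only a fixed fraction of the server's information deficit. We show that this suffices, in an amended protocol, for $O(d\sqrt T\log T)$ regret and $O(N^2d^3\log T)$ communication.

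## 1 Introduction

In federated linear bandits, $N$ clients learn a common $d$-dimensional parameter over $T$ steps and occasionally pool their statistics through a server (Wang et al., 2020). If sharing is costly, the server must pay for it (Wei et al., 2023). If the costs are private, the payments must also make honest reporting a best response.

Wei et al. (2024) address this problem with Truth-FedBan. We prefix their numbering with W. Their main incentive guarantee, Theorem W8, is derived from a lemma comparing greedy solutions at different budgets, a monotonicity proposition, the characterization of Mu'alem and Nisan (2008), and a four-case analysis.

**Theorem W8 cannot be proved as stated**, because the selection rule is not monotone. The printed social cost bound (Theorem W9) and communication bound (Theorem W10) also fail. Section 5 gives the counterexamples.

The incentive failure arises because the search discards its chosen clients whenever it raises the budget. A client can then influence the search and still lose. In the rules below, a losing client who raises its price changes nothing in the execution. Truthfulness follows without comparing budgets or objective values, and without a characterization theorem. Table 1 lists the resulting guarantees.

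| Method | Truthful | Social cost per round | Regret | Communication |
|---|---|---|---|---|
| Truth-FedBan as printed | no | no finite ratio | not settled here | can be $\Omega(T)$ |
| Repaired search (Algorithm 1) | yes | no claim | $O(d\sqrt T\log T)$ | $O(N^2d^3\log T)$ |
| Deficit search (Algorithm 2) | yes | $(1+\epsilon)\mathrm{OPT}$ | $O(d\sqrt T\log T)$ | $O(N^2d^3\log T)$ |

*Table 1. The last two mechanisms are also individually rational. Their learning bounds use the protocol of Section 4.3, with $\epsilon$ fixed.*

The only external result we use is the standard self-normalized martingale inequality, and it enters only the regret bound.

## 2 Related Work

### 2.1 Federated Bandit Learning

The determinant trigger and the division into good and bad epochs come from Wang et al. (2020), building on Abbasi-Yadkori et al. (2011). Wei et al. (2023) adapted them to paid participation.

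He et al. (2022) observed that martingale bounds do not apply directly to a server's data when uploads are data-dependent. We use their remedy of writing the uploaded noise as all noise minus the noise not yet uploaded.

### 2.2 Mechanism Design

Greedy selection with critical payments goes back to Lehmann et al. (2002). The invariance in our incentive proof is a form of the loser-independence of Chekuri and Gamzu (2009). Deng et al. (2025) use essentially the same condition for submodular procurement. Wei et al. (2024, Appendices B and G) themselves show that their plain greedy baseline is monotone and compute its payments.

Algorithm 2 is the greedy cover algorithm of Goyal et al. (2010), which follows Wolsey (1982). Theorem 4 below is their bound applied to the log-determinant, and we include its proof.

### 2.3 Mechanism Design in Federated Learning

Karimireddy et al. (2022) reward data sharing with model accuracy. Pavamana and Singh (2026) study federated bandits with posted prices, where sharing is not a strategic choice.

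We know of no other proof or correction of Theorem W8. Our contributions are the counterexamples, the repair, and the proof that fractional progress in each round suffices for learning.

## 3 Preliminary: Incentivized Federated Bandits

At step $t\le T$, a client $i_t\in[N]$ picks $x_t$ from an arm set in the unit ball of $\mathbb R^d$. It observes $y_t=x_t^\top\theta_\star+\eta_t$, where $\|\theta_\star\|\le1$. The noise is $\sigma$-sub-Gaussian given the past, $i_t$ and $x_t$. We assume $T\ge\max(N,2)$ and treat $\sigma$ and the regularizer $\lambda>0$ as constants.

Let $V$ be $\lambda I$ plus the sum of $xx^\top$ over uploaded pulls. Let $\Delta_i$ be the sum of $xx^\top$ over client $i$'s pulls not yet uploaded. Then $W=V+\sum_i\Delta_i$ is the matrix of all data.

Client $i$ forms the ridge estimate $\hat\theta$ from the uploaded data and its own. With $A=V+\Delta_i$, it picks an arm maximizing $x^\top\hat\theta+\alpha\|x\|_{A^{-1}}$.

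**Regret and Communication Cost.** The regret $R_T$ sums the gaps between the best available mean reward and $x_t^\top\theta_\star$. Each client keeps a pull counter $\tau_i$. After a pull, it calls a communication round if

$$\tau_i\log\frac{\det(V+\Delta_i)}{\det V}>D_c. \tag{1}$$

In a round, the server receives every $\Delta_i$ and selects a set $S$. The clients in $S$ upload their reward statistics, and the server broadcasts the new totals. Thus $P$ rounds cost $C_T=O(Nd^2P)$ scalars.

**Incentivized Communication.** Fix a round. Client $i$ has cost $D_i>0$ and reports $\widehat D_i>0$. Its utility is its payment minus $D_i$ if it is selected, and zero otherwise. Write $\widehat D(S)=\sum_{i\in S}\widehat D_i$ and $S+j=S\cup\{j\}$. For $\beta\in(0,1]$, the benchmark is

$$\mathrm{OPT}=\min\{\widehat D(S):g(S)\ge\log\beta\},\qquad g(S)=\log\frac{\det(V+\sum_{i\in S}\Delta_i)}{\det W}. \tag{2}$$

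The *deficit* of $S$ is $h(S)=\max\{0,\log\beta-g(S)\}$.

**Definition 1.** A mechanism is *truthful* if, in each round and for all reports of the others, reporting $D_i$ maximizes client $i$'s utility in that round. It is *individually rational* if this report gives nonnegative utility. The *social cost* of a round is $\sum_{i\in S}D_i$.

## 4 Methodology

### 4.1 Critical Payments

Fix the other clients' reports, and define

$$c_i=\inf\{z>0:\text{client } i \text{ is not selected when it reports } z\}. \tag{3}$$

A selected client is paid $c_i$, which does not depend on its own report. As in Wei et al. (2024), an indispensable client has $c_i=\infty$.

### 4.2 Truthful Mechanisms for Incentivized Communication

Ties are broken by client index throughout.

> **Algorithm 1: Repaired Search** (parameters $\beta$, $\epsilon>0$)
>
> 1. Set $S\leftarrow\emptyset$ and $b\leftarrow1$.
> 2. While $g(S)<(1-e^{-1})\log\beta$:
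>    - Set $b\leftarrow(1+\epsilon)b$.
>    - Call $j\notin S$ eligible if $\widehat D(S+j)<b$. As long as one exists, add the eligible $j$ maximizing $(g(S+j)-g(S))/\widehat D_j$.
> 3. Return $S$.

The printed rule, Algorithm W1, differs in two places. It starts from $b=\min_i\widehat D_i$, and it empties $S$ after each increase of $b$. Algorithm 1 keeps the printed stopping test. It terminates because eventually everyone fits in the budget and $g([N])=0$.

Our second rule needs no budget.

> **Algorithm 2: Deficit Search** (parameters $\beta$, $\epsilon>0$)
>
> 1. Set $S\leftarrow\emptyset$. Every $j\notin S$ is eligible.
> 2. While $h(S)>e^{-\epsilon}h(\emptyset)$, add the eligible $j$ maximizing $(h(S)-h(S+j))/\widehat D_j$.
> 3. Return $S$.

Since $h([N])=0$, it stops after $O(N^2)$ determinant evaluations. In both rules the numerators are nonnegative, because $g$ is nondecreasing.

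**Theorem 2 (Truthfulness).** *For every $\beta\in(0,1]$ and $\epsilon>0$, Algorithms 1 and 2 with payments (3) are (a) truthful and (b) individually rational.*

**Proof.** Fix the other reports. Suppose that $i$ is not selected when it reports $z$, and let it report $z'>z$ instead. We show by induction that the two executions coincide.

Suppose they have reached the same state, so that $i\notin S$. The stopping test is the same in both, and so are the eligibility and ratio of every other client. Under $z'$, client $i$ has no larger a ratio, and it is eligible only if it was eligible under $z$. It was not chosen under $z$, so the next move is the same. Hence $i$ is not selected under $z'$ either.

By (3), therefore, $i$ is selected at every report below $c_i$ and at no report above $c_i$. Any report gives utility $c_i-D_i$ or $0$. The report $D_i$ gives $\max\{c_i-D_i,0\}$, including when $D_i=c_i$. This proves both (a) and (b). ∎

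Appendix C gives an exact formula for the payments of Algorithm 2.

### 4.3 Learning Performance of the Protocol

We first bound the social cost.

**Lemma 3.** *If $h(S^\star)=0$, then every $S$ satisfies $\sum_{j\in S^\star\setminus S}(h(S)-h(S+j))\ge h(S)$.*

**Proof.** Assume $h(S)>0$. For $j\notin S$ and $M=V+\sum_{i\in S}\Delta_i$,

$$\gamma_j:=g(S+j)-g(S)=\log\det\bigl(I+\Delta_j^{1/2}M^{-1}\Delta_j^{1/2}\bigr)\ge0.$$

This quantity does not increase as $S$ grows. Adding the members of $S^\star\setminus S$ one at a time gives $\sum_j\gamma_j\ge g(S\cup S^\star)-g(S)\ge h(S)$. The terms in the lemma are $\min\{\gamma_j,h(S)\}$, so they also sum to at least $h(S)$. ∎

**Theorem 4 (Social Cost).** *Let $\kappa=1-e^{-\epsilon}$. The output $S$ of Algorithm 2 satisfies $\widehat D(S)\le(1+\epsilon)\mathrm{OPT}$ and*

$$g(S)-g(\emptyset)\ge\kappa\,h(\emptyset). \tag{4}$$

**Proof.** The stopping test gives (4), since $g(S)-g(\emptyset)\ge h(\emptyset)-h(S)$.

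For the cost, we may assume that $K\ge1$ clients are chosen. Let $h_k$ be the deficit after $k$ choices, and let $\mu_k$ be the ratio of the $k$-th choice. Lemma 3, applied to an optimizer of (2), gives $0<h_{k-1}\le\mu_k\mathrm{OPT}$. So the $k$-th chosen client's report is

$$\frac{h_{k-1}-h_k}{\mu_k}\le\mathrm{OPT}\Bigl(1-\frac{h_k}{h_{k-1}}\Bigr).$$

Bound this by $\mathrm{OPT}$ for $k=K$, and by $\mathrm{OPT}\log(h_{k-1}/h_k)$ for $k<K$. The logarithms sum to $\log(h_0/h_{K-1})<\epsilon$. ∎

By Theorem 2, this bounds the true social cost under truthful reporting.

For the learning guarantees, call $\log(\det W/\det V)$ the server's *lag*, and put $\ell=\log(1/\beta)$. We amend the communication protocol (Algorithm W6) in three ways.

1. **Counters.** After a round, every client resets its counter. The printed pseudocode resets only those of selected clients, which can cause linearly many rounds (Proposition 7).
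2. **Follow-up rounds.** After a round, the server broadcasts its remaining lag $L$. Initially $L=0$. If $L>\ell+1/N$, the next pull calls a round regardless of (1). This never happens under Algorithm 1.
3. **Radius.** Clients use the radius $\alpha(L)$ in (7), which accounts for data-dependent selection.

We keep the threshold of Theorem W10:

$$D_c=\frac{T}{N^2d\log T}+\frac{(1-e^{-1})\,\ell\,T}{N\sqrt{dR\log T}},\qquad R=\Bigl\lceil d\log\Bigl(1+\frac T{\lambda d}\Bigr)\Bigr\rceil. \tag{5}$$

**Theorem 5 (Regret and Communication Cost).** *Suppose every round of the amended protocol satisfies (4) for a fixed $\kappa\in(0,1]$. Then, on every sample path,*

$$P=O(\kappa^{-1}Nd\log T),\qquad C_T=O(\kappa^{-1}N^2d^3\log T).$$

*If also $\beta^{1-e^{-1}}\ge e^{-1/N}$, then with probability at least $1-\delta$,*

$$R_T=O\bigl(\kappa^{-1}d\sqrt T\log(T/\delta)\bigr).$$

The proof is in Appendix B. The theorem applies to Algorithm 2 with $\kappa=1-e^{-\epsilon}$. It applies to Algorithm 1 with $\kappa=1$, because that rule ends with $h(S)=0$.

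**Comparison with Theorem W9.** Since $\log\beta\le0$, the printed condition $g(S)\ge(1-e^{-1})\log\beta$ tightens the constraint it was meant to relax. The natural correction is (4) with $\kappa=1-e^{-1}$.

Theorem 4 attains this constant for $\epsilon\ge1$. For $\epsilon<1$ it gives only $1-e^{-\epsilon}$, which costs a factor $O(1/\epsilon)$ in Theorem 5. Solving (2) exactly, with a fixed tie order, gives cost $\mathrm{OPT}$ and $\kappa=1$. That rule is also truthful, since a loser's higher report leaves the minimizer unchanged, but exhaustive search takes exponential time.

## 5 Counterexamples

We read the greedy subroutine, Algorithm W2, as returning when no further client fits. Its next step is otherwise undefined.

### 5.1 Misreporting and Social Cost

**Proposition 6.** *Take $\epsilon=1$ and $\beta=1/2$, the values in the experiments of Wei et al. (2024). There is an instance on which (a) no payment rule makes Algorithm W1 truthful, and (b) no set satisfies both inequalities of Theorem W9.*

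**Proof.** Let $V=\operatorname{diag}(40,17)$, with the following four clients.

| Client | $\Delta_i$ | Report | $1000\times$ greedy ratio at $\emptyset$ |
|---|---|---|---|
| 1 | $\operatorname{diag}(1,0)$ | $8$ or $4$ | $3.087$ or $6.173$ |
| 2 | $\operatorname{diag}(3,0)$ | $20$ | $3.616$ |
| 3 | $\operatorname{diag}(0,1)$ | $16$ | $3.572$ |
| 4 | $\operatorname{diag}(20,0)$ | $62$ | $6.540$ |

Once client 1 is chosen, client 2's entry drops to $50\log(44/41)\approx3.531$, while client 3's is unchanged. We have $\det W=64\cdot18=1152$. The search therefore stops when the determinant reaches $1152\cdot2^{-(1-1/e)}\approx743.3$. The empty set has determinant $680$.

The two executions are as follows.

| Client 1 reports | Budget | Clients chosen, in order | Determinant | Stop? |
|---|---|---|---|---|
| $8$ | $16$ | 1 | $697$ | no |
| $8$ | $32$ | 2, 1 | $748$ | **yes** |
| $4$ | $8$, then $16$ | 1 | $697$ | no |
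| $4$ | $32$ | 1, 3 | $738$ | no |
| $4$ | $64$ | 4 | $1020$ | **yes** |

Client 1 is selected at report $8$ and rejected at report $4$. Let $p$ be its payment at report $8$. Truthfulness at true cost $8$ requires $p\ge8$. Truthfulness at true cost $4$ requires $p\le4$. This proves (a).

For (b), $680/1152>1/2$, so $\mathrm{OPT}=0$. Only the empty set costs at most $(1+\epsilon)\mathrm{OPT}$, and it violates $g(S)\ge(1-e^{-1})\log\beta$. ∎

The proof of the monotonicity claim, Proposition W5, assumes that a budget which succeeds still succeeds after a winner lowers its report. Budget $32$ refutes this. All budgets above are powers of two, so fixing the budget grid alone does not repair the rule.

The instance can arise in the first round, with $\lambda=1$ and $D_c=8$. Let client 3 pull $e_2/\sqrt{17}$ once. Then let clients 1, 2 and 4 pull $e_1/\sqrt{40}$ once, three times and twenty times. The last pull is the first to satisfy (1), and the determinant ratios are those above.

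### 5.2 Communication

**Proposition 7.** *Fix $N$ and $\beta\in(0,1)$. With threshold (5), the printed protocol can use $T/2-o(T)$ rounds.*

**Proof.** Take $d=\lambda=1$, and let client 1 pull $x=1$ at every step. Suppose its last upload was at time $s$, with $s=0$ initially. At time $t$, the left side of (1) is

$$(t-s)\log\frac{1+t}{1+s}\ge\frac{(t-s)^2}{1+T}.$$

So a round occurs whenever $t-s>\sqrt{(1+T)D_c}$, and this bound is $o(T)$.

Algorithm W1 selects nobody unless $(1+t)/(1+s)>\beta^{-(1-1/e)}$. Hence client 1 uploads, and resets its counter, only $O(1)$ times in $[T/2,T]$. All but $o(T)$ steps of that interval call a round. ∎

## 6 Conclusion

The incentive theorem for Truth-FedBan fails as printed. It holds, with a short proof, once the search keeps its chosen clients and starts from a fixed budget. Removing the budget altogether also gives social cost at most $(1+\epsilon)\mathrm{OPT}$, and the amended protocol has the claimed orders of regret and communication.

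As in the original model, truthfulness and social cost are per-round notions. We leave open whether a truthful polynomial-time rule can combine cost $(1+\epsilon)\mathrm{OPT}$ with $\kappa=1-e^{-1}$ for every $\epsilon<1$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- C. Chekuri, I. Gamzu. Truthful mechanisms via greedy iterative packing. APPROX, 2009.
- Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, S. Zuo. Procurement auctions via approximately optimal submodular optimization. ICML, 2025. arXiv:2411.13513.
- A. Goyal, F. Bonchi, L. V. S. Lakshmanan, S. Venkatasubramanian. Approximation analysis of influence spread in social networks. arXiv:1008.2005, 2010.
- J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022. arXiv:2207.03106.
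- S. P. Karimireddy, W. Guo, M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. Preprint, 2022.
- D. Lehmann, L. I. O'Callaghan, Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. Journal of the ACM, 2002.
- A. Mu'alem, N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. Games and Economic Behavior, 2008.
- Pavamana K J, C. Singh. Pay to learn, share to earn: Incentivized federated multi-player bandits. arXiv:2610.06062, 2026.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.
- Z. Wei, C. Li, H. Xu, H. Wang. Incentivized communication for federated bandits. NeurIPS, 2023. arXiv:2309.11702.
- Z. Wei, C. Li, T. Ren, H. Xu, H. Wang. Incentivized truthful communication for federated bandits. ICLR, 2024. arXiv:2402.04485.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.

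## A Technical Lemmas

**Lemma 8 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $X_s\in\mathbb R^d$ be $\mathcal F_{s-1}$-measurable. Let $\eta_s$ be $\mathcal F_s$-measurable and $\sigma$-sub-Gaussian given $\mathcal F_{s-1}$. Fix $M_0\succ0$ and put $M_t=M_0+\sum_{s\le t}X_sX_s^\top$. With probability at least $1-\delta'$, for all $t$,*

$$\Bigl\|\sum_{s\le t}\eta_sX_s\Bigr\|_{M_t^{-1}}^2\le\sigma^2\log\frac{\det M_t}{\det M_0}+2\sigma^2\log\frac1{\delta'}.$$

**Lemma 9.**

*(i) If $0\prec V\preceq W$, then $W\preceq(\det W/\det V)\,V$.*

*(ii) If $A_0\succ0$ and $A_s=A_{s-1}+x_sx_s^\top$, then $\sum_{s\le n}\min\{1,\|x_s\|^2_{A_{s-1}^{-1}}\}\le2\log(\det A_n/\det A_0)$.*

*(iii) If moreover $A_0=\mu I$ and $\|x_s\|\le1$, then $\log(\det A_n/\det A_0)\le d\log(1+n/(\mu d))$.*

**Proof.** (i) The eigenvalues of $V^{-1/2}WV^{-1/2}$ are at least $1$, so each is at most their product.

(ii) Use $\det A_s/\det A_{s-1}=1+\|x_s\|^2_{A_{s-1}^{-1}}$ and $\min\{1,u\}\le2\log(1+u)$.

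(iii) Apply the arithmetic–geometric mean inequality to the eigenvalues of $A_n$. ∎

## B Communication Cost and Regret Analysis

This appendix proves Theorem 5. We use $R=O(d\log T)$ and $R=O(T)$ throughout.

### B.1 The Deficits Have a Small Sum

The $P$ rounds cut time into $P+1$ epochs, the last possibly empty. Write $W_t$ for $W$ after step $t$. For epoch $j$, define:

- $n_j$, its length;
- $V_j$, the server's matrix during it;
- $L_j$, the lag at its start;
- $G_j\ge L_j$, the lag at its end, before any upload;
- $Q_j=\max\{0,G_j-\ell\}$.

In round $j$ we have $h(\emptyset)=Q_j$, so (4) reads $\kappa Q_j\le\log(\det V_{j+1}/\det V_j)$. For the last epoch, $\kappa Q_{P+1}\le\log(\det W_T/\det V_{P+1})$. Telescoping and applying Lemma 9(iii) gives

$$\sum_{j=1}^{P+1}Q_j\le R/\kappa. \tag{6}$$

This is the only use of the hypothesis on the selection rule.

### B.2 Communication Cost

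Call epoch $j$ a *follow-up* if $L_j>\ell+1/N$, and *regular* otherwise. A follow-up epoch has at most one step and has $Q_j>1/N$. By (6), there are at most $NR/\kappa$ of them.

Suppose $P'$ regular epochs end in a round. In each, (1) gives $n_jG_j>D_c$, because $\tau_i\le n_j$ and $V+\Delta_i\preceq W$. Summing over these epochs, Cauchy–Schwarz and (6) give

$$P'^2D_c\le\Bigl(\sum_j\sqrt{n_jG_j}\Bigr)^2\le T\,(P'\ell+R/\kappa).$$

Solving for $P'$ and using (5),

$$P'\le\frac{T\ell}{D_c}+\sqrt{\frac{TR}{\kappa D_c}}\le(2+\kappa^{-1/2})\,N\sqrt{dR\log T}.$$

The bounds on $P$ and $C_T$ follow.

### B.3 Confidence Radius

Put

$$\rho^2=\sigma^2d\log\Bigl(1+\frac{NT}{\lambda d}\Bigr)+2\sigma^2\log\frac{3NT}\delta,\qquad B=2\sigma^2\log\binom{N+T}{N},$$

$$\alpha(L)=1+\sqrt\lambda+3\rho e^{L/2}+\sqrt{B\,(e^L-1+1/N)}. \tag{7}$$

**Lemma 10.** *With probability at least $1-\delta$, at every step of every epoch $j$, the active client has $\|\hat\theta-\theta_\star\|_A\le\alpha(L_j)$.*

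**Proof.** Let $J_{i,k}$ be the set of steps at which client $i$ pulls, excluding its first $k$ pulls. For $\mathbf k\in\mathbb Z_{\ge0}^N$ with $\sum_ik_i\le T$, let $J_{\mathbf k}=\bigcup_iJ_{i,k_i}$. Membership of step $s$ in each such set is determined before $\eta_s$ is drawn. For a set $J$, write

$$\xi(J,t)=\sum_{s\in J,\,s\le t}\eta_sx_s,\qquad M(J,t)=\frac\lambda NI+\sum_{s\in J,\,s\le t}x_sx_s^\top.$$

Apply Lemma 8 with $X_s=x_s\mathbf 1\{s\in J\}$. Use $\delta'=\delta/(3NT)$ for $J=[T]$ and for the $NT$ sets $J_{i,k}$ with $k<T$. Use this value divided by $\binom{N+T}N$ for each of the $\binom{N+T}N$ sets $J_{\mathbf k}$.

By Lemma 9(iii) and a union bound, the following holds for all $t\le T$ with probability at least $1-\delta$. The norm $\|\xi(J,t)\|_{M(J,t)^{-1}}$ is at most $\rho$ for $[T]$ and each $J_{i,k}$, and at most $\rho+\sqrt B$ for each $J_{\mathbf k}$.

Now let client $i$ act at step $t$, in an epoch that began after step $s$ with lag $L$. Let $\mathbf k$ count each client's uploaded pulls. The noise in client $i$'s data is

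$$\xi=\xi([T],s)-\xi(J_{\mathbf k},s)+\xi(J_{i,k_i},t-1).$$

Lemma 9(i) gives $W_s\preceq e^LV$, and we have $\lambda I\preceq V\preceq A$. Therefore

$$M([T],s)\preceq e^LA,\qquad M(J_{i,k_i},t-1)\preceq A,$$

$$M(J_{\mathbf k},s)=\tfrac\lambda NI+W_s-V\preceq(e^L-1+1/N)A.$$

The triangle inequality now gives

$$\|\xi\|_{A^{-1}}\le\rho e^{L/2}+(\rho+\sqrt B)\sqrt{e^L-1+1/N}+\rho\le\alpha(L)-\sqrt\lambda.$$

Finally, $\hat\theta-\theta_\star=A^{-1}(\xi-\lambda\theta_\star)$ and $\|\lambda\theta_\star\|_{A^{-1}}\le\sqrt\lambda$. ∎

### B.4 Regret

Work on the event of Lemma 10. Let $\alpha_t\ge1$ and $A_t$ be the radius and matrix used at step $t$, and put $w_t=\min\{1,\|x_t\|_{A_t^{-1}}\}$.

By the arm selection rule, the best mean reward is at most

$$x_t^\top\hat\theta+\alpha_t\|x_t\|_{A_t^{-1}}\le x_t^\top\theta_\star+2\alpha_t\|x_t\|_{A_t^{-1}}.$$

The regret of a step is also at most $2$, so it is at most $2\alpha_tw_t$.

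Let $\Lambda=d\log(T/\delta)$. The hypothesis on $\beta$ gives $\ell\le2/N$ and $N^2D_c=O(T/R)$. Also $\rho^2=O(\Lambda)$. Since $\binom{N+T}N\le\min\{(T+1)^N,4^T\}$, we have $B=O(\min\{N\log T,T\})$. Thus (7) gives two estimates:

- In a regular epoch, $L_j\le3/N$, so $\alpha_t^2=O(\Lambda)$.
- In a follow-up epoch with $Q_j\le1$, we have $L_j\le2/N+Q_j\le3$, so $\alpha_t^2=O(\Lambda+TQ_j)$.

**Good epochs ($Q_j\le1$).** Here $G_j\le3$, so $W_{t-1}\preceq e^3A_t$ by Lemma 9(i). Lemma 9(ii) and (iii), applied to the sequence $W_t$, give $\sum w_t^2\le2e^3R$ over all good steps.

A follow-up epoch has at most one step, so (6) gives $\sum\alpha_t^2=O(T\Lambda+TR/\kappa)=O(T\Lambda/\kappa)$ over the same steps. By Cauchy–Schwarz, their total regret is $O(\sqrt{T\Lambda R/\kappa})$.

**Bad epochs ($Q_j>1$).** By (6), there are at most $R/\kappa$ of these. A follow-up epoch contributes regret at most $2$.

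In a regular epoch, set aside the step that calls the round, if there is one. Suppose client $i$ makes $n\ge1$ of the remaining pulls. Test (1) failed after the last of them. Lemma 9(ii) then gives $\sum w_t^2\le2D_c/n$ over these pulls, and hence $\sum w_t\le\sqrt{2D_c}$.

Summing over clients, the epoch's regret is

$$O\bigl(\sqrt\Lambda\,(1+N\sqrt{D_c})\bigr)=O\bigl(\sqrt{\Lambda T/R}\bigr).$$

All bad epochs together contribute $O(\kappa^{-1}\sqrt{T\Lambda R})$.

Since $R=O(\Lambda)$, the two contributions sum to $O(\kappa^{-1}\Lambda\sqrt T)$. This proves Theorem 5. ∎

## C Critical Value Calculation for Algorithm 2

For a selected client $i$, rerun Algorithm 2 with the same function $h$, but forbid the choice of $i$. Let $S_0,S_1,\dots$ be the sets at which the loop is entered. Let $\mu_k$ be the best ratio of another client at $S_k$.

If at some $S_k$ no other client has a positive ratio, then $i$ does, by Lemma 3 with $S^\star=[N]$. In that case $i$ is selected at every report, and $c_i=\infty$. Otherwise,

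$$c_i=\max_k\frac{h(S_k)-h(S_k+i)}{\mu_k}.$$

Indeed, the real execution agrees with this one until $i$ is chosen. A report below the maximum beats $\mu_k$ at some $k$, and a report above it loses at every $k$. All payments are therefore computed exactly with $O(N^3)$ determinant evaluations.
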